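\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\tih}{\widetilde h}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}[section]

\title{\Large\bf A Short Proof of the Optimal Nonergodic Rates of\\ Accelerated Bregman Primal-Dual Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Luo's nonergodic mixed-type convergence rates for two accelerated Bregman primal-dual splitting methods. After a Bregman distance is subtracted from the objective, the primal and dual updates of both methods become instances of a single step, which we estimate by Jensen's inequality. The rates then follow by summing the step size rule. This replaces four separate block estimates and an imported lemma on nonlinear difference inequalities. The algorithms are unchanged, all convexity regimes are covered, and several constants improve.
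\end{abstract}

\tableofcontents

\section{Introduction}
Let $\mathcal X$ and $\mathcal Y$ be real normed spaces of finite dimension, and let $A:\mathcal X\to\mathcal Y^*$ be linear, with adjoint $A^*$ and operator norm $\nm A$. We study the saddle-point problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\dual{Ax,y}-g(y),
\end{equation}
with $f$ and $g$ proper, closed and convex. Luo \cite{Luo} derived two methods for \eqref{eq:problem} from a continuous flow. The proximal splitting method ABPD-PS treats $f$ and $g$ by proximal steps. The proximal gradient splitting method ABPD-PGS allows each of them a smooth part, accessed through its gradient. The main result, \cite[Theorem 6.2]{Luo}, bounds the Lagrangian gap of the last iterate of ABPD-PGS, with optimal dependence on $\nm A$, the Lipschitz constants and the convexity parameters. Its counterpart for ABPD-PS is \cite[Theorem 5.2]{Luo}. We prove both by one short argument.

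\subsection{Literature review}
\subsubsection{Primal-dual splitting}
Both methods descend from the algorithm of Chambolle and Pock \cite{CP11}, whose Bregman version is analyzed in \cite{CP16}. The bilinear term in their energy reflects the proximal point structure found by He and Yuan \cite{HY}. Valkonen \cite{Val} obtained nonergodic gap rates by combining inertia with a correction. For acceleration with respect to a smooth term, see Chen, Lan and Ouyang \cite{CLO} and Driggs et al.\ \cite{Driggs}. Compact Lyapunov analyses were given recently by Condat, Sadiev and Richt\'arik \cite{CSR,SCR}. These concern other algorithms, in Hilbert norms and with gradient steps on the primal objective only, so they do not yield the theorems considered here.

The only proof of these theorems that we know is the original one. It splits the increment of a Lyapunov function into five terms and estimates them through subgradient inclusions, separately for each method and each variable \cite[Lemmas 5.2, 5.3, 6.1 and 6.2]{Luo}. It then imports a decay lemma of Luo and Zhang \cite[Lemma C.2]{LZ}. That lemma is proved by interpolating the sequence and applying a further result on nonlinear differential inequalities.

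\subsubsection{Acceleration}
Our tools are classical. Without strong convexity, the gradient version of the step in Section \ref{sec:step} is that of Auslender and Teboulle \cite{AT}, and our estimate follows Tseng's use \cite{Tseng} of the three-point inequality of Chen and Teboulle \cite{CT}. The proximal version is of G\"uler's type \cite{Guler}. Moving strong convexity out of the smooth term is also a known device; see \cite[Remark 2.6]{CSR} and, for Bregman distances, \cite{Scieur}. Telescoping the square root of the inverse rate goes back to Nesterov \cite[Section 2.2]{Nes}. Grimmer \cite{Grimmer} obtained complexity bounds that add over the terms of a problem, in the setting of universal gradient methods.

\subsection{Main contribution}
We keep the algorithms of \cite{Luo}, its Lyapunov function, whose initial value occurs in the statement, and its cancellation of the bilinear terms. The rest of the proof is replaced as follows.
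\begin{itemize}
\item[(i)] \emph{One step covers all four updates.} Subtract from the objective a multiple of the Bregman distance to the current proximal center. The two methods then minimize the two sides of Jensen's inequality, with the smooth part linearized in ABPD-PGS. The dual update is the primal one with a longer step and a proportionally smaller convexity parameter. A single estimate, Lemma \ref{lem:step}, therefore suffices. It uses no subgradient inclusions.
\item[(ii)] \emph{The step size rule counts the iterations.} The rule bounds the number $1$ by a combination of three telescoping increments. Summation bounds the iteration index in terms of the accuracy (Lemma \ref{lem:count}). This removes the imported lemma and the differential inequality behind it, and it gives the additive complexity bound directly.
\end{itemize}
The outcome is Theorem \ref{thm:main}, which implies \cite[Theorems 5.2 and 6.2]{Luo}. One hypothesis needs comment. The first assertion of \cite[Theorem 6.2]{Luo} is printed without the conditions $\gamma_0\ge\mu_f$ and $\beta_0\ge\mu_g$ on the initial parameters, but it is deduced from \cite[Theorem 6.1]{Luo}, which assumes them. We retain them, since Appendix \ref{app} shows that the assertion fails for unrestricted initial parameters.

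\subsection{Organization}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:step} treats the single step, and Section \ref{sec:pd} proves the main theorem. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Bregman distance}
For a differentiable function $\phi$, write $D_\phi(u,v):=\phi(u)-\phi(v)-\dual{\nabla\phi(v),u-v}$, with the value $+\infty$ if $u\notin\dom\phi$. Note that $D_\phi(\cdot,v)$ and $\phi$ differ by an affine function. A \emph{prox-function} is a $C^1$ function $\phi$ on a convex domain such that $D_\phi(u,v)\ge\frac12\nm{u-v}^2$. We use the three-point inequality \cite{CT,Tseng} in the following form.

\begin{lem}\label{lem:min}
Let $C\subset\dom\phi$ be convex and $c\ge0$. If $z$ minimizes $J:C\to\R$ and $J-c\phi$ is convex on $C$, then $J(z)+cD_\phi(u,z)\le J(u)$ for all $u\in C$.
\end{lem}
\begin{proof}
The function $K=J-cD_\phi(\cdot,z)$ is convex. With $z_t=z+t(u-z)$ and $t\downarrow0$,
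\[
K(u)-K(z)\ge\frac{K(z_t)-K(z)}{t}\ge-\frac{cD_\phi(z_t,z)}{t}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Two types of objectives}
\begin{Def}\label{def:type}
Let $\phi$ be a prox-function, let $h$ be proper and convex with $\dom h\subset\dom\phi$, and let $\mu,L\ge0$. Relative to $\phi$, we say that $h$ is
\begin{itemize}
\item of \emph{type PS} with constants $(\mu,L)$ if $h-\mu\phi$ is convex on $\dom h$ and $L=0$;
\item of \emph{type PGS} with constants $(\mu,L)$ if $h=h_1+h_2$, where $h_2$ is convex and $h_1$ is real-valued and differentiable with
\begin{equation}\label{eq:type}
\mu D_\phi(u,v)\le D_{h_1}(u,v)\le\frac L2\nm{u-v}^2\qquad\forall\,u,v\in\dom h.
\end{equation}
\end{itemize}
\end{Def}
In both cases $h-\mu\phi$ is convex on $\dom h$. The type is preserved when $\mu$ is decreased or a linear function is added to $h$ (to $h_1$, for type PGS).

\begin{assum}\label{as}
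Relative to prox-functions $\phi$ and $\psi$, the objectives $f$ and $g$ are both of type PS or both of type PGS, with constants $(\mu_f,L_f)$ and $(\mu_g,L_g)$. Problem \eqref{eq:problem} has a saddle point $(\hx,\hy)$.
\end{assum}

\begin{rem}
This covers the hypotheses of \cite{Luo}. For ABPD-PGS, relative convexity and Lipschitz continuity of the gradient give \eqref{eq:type}. For ABPD-PS, the hypothesis is $h(u)\ge h(v)+\dual{p,u-v}+\mu D_\phi(u,v)$ for $u\in\dom h$ and $p\in\partial h(v)$. A proper closed convex function has subgradients on the relative interior of its domain, and is continuous along segments starting there \cite[Theorems 23.4 and 7.5]{Roc}. Hence $h-\mu\phi$ is convex on the relative interior, and by passage to the limit on $\dom h$.
\end{rem}

\subsection{Lyapunov function}
Fix any saddle point $(\hx,\hy)$ and put
\[
F(x):=\mathcal L(x,\hy)-\mathcal L(\hx,\hy),\quad
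G(y):=\mathcal L(\hx,\hy)-\mathcal L(\hx,y),\quad
B(v,w):=\dual{A(v-\hx),w-\hy}.
\]
The Lagrangian gap $\mathcal L(x,\hy)-\mathcal L(\hx,y)$ equals $F(x)+G(y)$. Since $F$ and $G$ attain the minimum $0$ at $\hx$ and $\hy$, Lemma \ref{lem:min} gives
\begin{equation}\label{eq:growth}
F(x)\ge\frac{\mu_f}2\nm{x-\hx}^2,\qquad G(y)\ge\frac{\mu_g}2\nm{y-\hy}^2 .
\end{equation}
For the iterates and parameters defined in Section \ref{sec:pd}, the Lyapunov function and the rate of \cite{Luo} are
\[
\mathcal H_k:=F(x_k)+G(y_k)+\gamma_kD_\phi(\hx,v_k)+\beta_kD_\psi(\hy,w_k)-\alpha_kB(v_k,w_k),
\qquad \theta_k:=\prod_{i=0}^{k-1}\frac1{1+\alpha_i}.
\]

\section{A Single Accelerated Step}\label{sec:step}
Let $h$ be of either type, with constants $(\mu,L)$, and let $s,\gamma>0$. Take $x\in\dom h$ and $v\in\dom\phi$, with $v\in\dom h$ for type PGS. Define
\[
\pi(u):=\frac{x+su}{1+s},\qquad \tih:=h-\mu D_\phi(\cdot,v)\ \text{ on }\dom h .
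\]
Extended by $+\infty$, the function $\tih$ is convex. For type PGS, let $m$ be the convex function obtained from $\tih$ by linearizing its smooth part $h_1-\mu D_\phi(\cdot,v)$ at $\bar x:=\pi(v)$. Set
\[
\Psi(u):=\begin{cases}(1+s)\,\tih(\pi(u))&\text{for type PS},\\[2pt] m(x)+s\,m(u)&\text{for type PGS}.\end{cases}
\]
We write $(x^+,v^+)=\mathtt{STEP}_\phi(h,x,v;\,s,\gamma,\mu)$ when
\begin{equation}\label{eq:step}
v^+=\argmin_u\big\{\Psi(u)+(\gamma+s\mu)D_\phi(u,v)\big\},\qquad x^+=\pi(v^+).
\end{equation}
The output satisfies the same domain conditions as $(x,v)$.

\begin{lem}\label{lem:step}
For every $u\in\dom h$,
\begin{equation}\label{eq:one}
(1+s)h(x^+)+(\gamma+s\mu)D_\phi(u,v^+)\le h(x)+sh(u)+\gamma D_\phi(u,v)-\frac{\gamma-Ls^2}2\nm{v^+-v}^2 .
\end{equation}
\end{lem}
\begin{proof}
Up to a quadratic error, $\Psi$ lies between the two sides of Jensen's inequality: for all $z$,
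\begin{equation}\label{eq:sandwich}
(1+s)\tih(\pi(z))-\frac{Ls^2}2\nm{z-v}^2\le\Psi(z)\le\tih(x)+s\tih(z).
\end{equation}
For type PS this is the convexity of $\tih$. For type PGS, we have $\tih-m=D_{h_1}(\cdot,\bar x)-\mu D_\phi(\cdot,\bar x)$ on $\dom h$, so \eqref{eq:type} gives $m\le\tih\le m+\frac L2\nm{\cdot-\bar x}^2$. Then \eqref{eq:sandwich} follows from $(1+s)m(\pi(z))\le\Psi(z)$ and $\pi(z)-\bar x=\frac s{1+s}(z-v)$.

Put $c=\gamma+s\mu$. Lemma \ref{lem:min}, applied to \eqref{eq:step} on $\dom\Psi\cap\dom\phi\supset\dom h$, gives
\[
\Psi(v^+)+cD_\phi(v^+,v)+cD_\phi(u,v^+)\le\Psi(u)+cD_\phi(u,v).
\]
Use \eqref{eq:sandwich} on both sides. Since $s\tih(u)+cD_\phi(u,v)=sh(u)+\gamma D_\phi(u,v)$, we get
\[
(1+s)\tih(x^+)+cD_\phi(v^+,v)+cD_\phi(u,v^+)\le\tih(x)+sh(u)+\gamma D_\phi(u,v)+\frac{Ls^2}2\nm{v^+-v}^2 .
\]
Now add Jensen's inequality for the subtracted term,
\[
(1+s)\mu D_\phi(x^+,v)\le\mu D_\phi(x,v)+s\mu D_\phi(v^+,v).
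\]
This turns $\tih$ back into $h$ and leaves $\gamma D_\phi(v^+,v)\ge\frac\gamma2\nm{v^+-v}^2$ on the left, which proves \eqref{eq:one}.
\end{proof}

\section{Accelerated Bregman Primal-Dual Splitting}\label{sec:pd}
\subsection{The algorithms and their Lyapunov analysis}
Given $\gamma_0,\beta_0>0$, the parameters of \cite{Luo} are
\begin{gather}
\tau_0=\bigg(1+\sqrt{\frac{\gamma_0\beta_0}{L_f\beta_0+L_g\gamma_0+\nm A^2}}\bigg)^2,\qquad
\frac1{\alpha_k^2}=\frac{L_f}{\gamma_k}+\frac{\tau_0L_g}{\beta_k}+\frac{\nm A^2}{\gamma_k\beta_k},\quad\alpha_k>0,\label{eq:alpha}\\
\gamma_{k+1}=\frac{\gamma_k+\alpha_k\mu_f}{1+\alpha_k},\qquad
\beta_{k+1}=\frac{\beta_k+\alpha_k\mu_g}{1+\alpha_k},\qquad
\eta_k=\frac{(1+\alpha_k)\alpha_{k+1}}{\alpha_k}.\label{eq:par}
\end{gather}
As in \cite{Luo}, we take the iterates to be well defined, so $L_f+L_g+\nm A>0$ and the minima are attained.

\begin{algorithm}[H]
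\caption{ABPD-PS (type PS) and ABPD-PGS (type PGS) of \cite{Luo}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0,v_0\in\dom f$, $y_0,w_0\in\dom g$, and the parameters \eqref{eq:alpha}--\eqref{eq:par}.
\FOR{$k=0,1,\ldots$}
\STATE $(x_{k+1},v_{k+1})=\mathtt{STEP}_\phi\big(f+\dual{A^*w_k,\cdot},\,x_k,v_k;\ \alpha_k,\ \gamma_k,\ \mu_f\big)$.
\STATE $\bar v_{k+1}=v_{k+1}+(v_{k+1}-v_k)/\eta_k$.
\STATE $(y_{k+1},w_{k+1})=\mathtt{STEP}_\psi\big(g-\dual{A\bar v_{k+1},\cdot},\,y_k,w_k;\ \alpha_k\eta_k,\ \beta_k,\ \mu_g/\eta_k\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
To compare with \cite{Luo}, write out \eqref{eq:step}. For type PS, substituting $z=\pi(u)$ and dividing by $1+s$ gives
\[
x^+=\argmin_z\Big\{h(z)-\mu D_\phi(z,v)+\frac{\gamma+s\mu}{1+s}D_\phi\Big(z+\frac{z-x}s,v\Big)\Big\},\qquad v^+=x^++\frac{x^+-x}s.
\]
For type PGS, dropping constants and dividing by $s$ gives
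\[
v^+=\argmin_u\Big\{h_2(u)+\big\langle\nabla h_1(\bar x)-\mu(\nabla\phi(\bar x)-\nabla\phi(v)),u\big\rangle+\frac{\gamma+s\mu}sD_\phi(u,v)\Big\}.
\]
With the arguments in Lines 2 and 4, these are exactly the updates of \cite[Algorithms 1 and 2]{Luo}. (The dual objective in Algorithm 1 there is ours multiplied by $\eta_k$.)
\end{rem}

We shall use the initial condition
\begin{equation}\label{eq:init}
\gamma_0\ge\mu_f,\qquad\beta_0\ge\mu_g .
\end{equation}

\begin{lem}\label{lem:par}
Let $P_k:=\gamma_k-L_f\alpha_k^2$ and $Q_k:=\beta_k-\tau_0L_g\alpha_k^2$. Then $\eta_k\ge1$ and
\begin{equation}\label{eq:young}
\alpha_k\dual{A\xi,\zeta}\le\frac{P_k}2\nm\xi^2+\frac{Q_k}2\nm\zeta^2\qquad\forall\,\xi\in\mathcal X,\ \zeta\in\mathcal Y.
\end{equation}
If \eqref{eq:init} holds, then also $\eta_k\le1+\alpha_k\le\sqrt{\tau_0}$ and
\begin{equation}\label{eq:lower}
\gamma_k\ge\max\{\mu_f,\gamma_0\theta_k\},\qquad\beta_k\ge\max\{\mu_g,\beta_0\theta_k\}.
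\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:par}, $\gamma_k$ and $\beta_k$ shrink in one step by at most the factor $1+\alpha_k$. By \eqref{eq:alpha} the same is true of $\alpha_k$, that is, $\eta_k\ge1$. The rule \eqref{eq:alpha} also gives $P_k,Q_k\ge0$ and $P_kQ_k=\alpha_k^2\nm A^2+\tau_0L_fL_g\alpha_k^4\ge\alpha_k^2\nm A^2$, so \eqref{eq:young} is Young's inequality.

Solving \eqref{eq:par} gives $\gamma_k=\mu_f+(\gamma_0-\mu_f)\theta_k$ and $\beta_k=\mu_g+(\beta_0-\mu_g)\theta_k$. Under \eqref{eq:init} this proves \eqref{eq:lower} and shows that $\gamma_k$, $\beta_k$ and hence $\alpha_k$ are nonincreasing. Thus $\eta_k\le1+\alpha_k\le1+\alpha_0\le\sqrt{\tau_0}$, the last step by \eqref{eq:alpha} and $\tau_0\ge1$.
\end{proof}

\begin{thm}\label{thm:contract}
Let Assumption \ref{as} hold, and if $L_g>0$ assume \eqref{eq:init}. Then Algorithm \ref{alg} satisfies $(1+\alpha_k)\mathcal H_{k+1}\le\mathcal H_k$.
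\end{thm}
\begin{proof}
We omit the index $k$ and mark the index $k+1$ by a superscript $+$. By Lemma \ref{lem:par}, $\mu_g/\eta\le\mu_g$, so Lemma \ref{lem:step} applies to both steps. Up to additive constants, their objectives are $F+\dual{A^*(w-\hy),\cdot}$ and $G-\dual{A(\bar v^+-\hx),\cdot}$. A linear term $\dual{p,\cdot}$ in $h$ contributes $-s\dual{p,v^+-u}$ to the right side of \eqref{eq:one}, because $(1+s)x^+=x+sv^+$. Taking $u=\hx$ and $u=\hy$, we therefore obtain
\begin{align*}
(1+\alpha)\big[F(x^+)+\gamma^+D_\phi(\hx,v^+)\big]&\le F(x)+\gamma D_\phi(\hx,v)-\alpha B(v^+,w)-\frac P2\nm{v^+-v}^2,\\
(1+\alpha)\big[G(y^+)+\beta^+D_\psi(\hy,w^+)\big]&\le G(y)+\beta D_\psi(\hy,w)+\alpha\eta B(\bar v^+,w^+)-\frac Q2\nm{w^+-w}^2 .
\end{align*}
In the second line we also used $(1+\alpha)G(y^+)\le(1+\alpha\eta)G(y^+)$ and $L_g\eta^2\le L_g\tau_0$. By the definitions of $\bar v^+$ and $\eta$,
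\[
\alpha\eta B(\bar v^+,w^+)-\alpha B(v^+,w)=(1+\alpha)\alpha^+B(v^+,w^+)-\alpha B(v,w)+\alpha\dual{A(v^+-v),w^+-w}.
\]
Add the two inequalities. The first two terms on the right of this identity complete $(1+\alpha)\mathcal H^+$ and $\mathcal H$, and the last is absorbed by the two squares, by \eqref{eq:young}.
\end{proof}

\subsection{Rates and iteration complexity}
It remains to estimate $\theta_k$. We do so by bounding $k$ in terms of $\theta_k$.

\begin{lem}\label{lem:count}
Let $a,b,c\ge0$. If $0<\alpha_i\le1$ and $1/\alpha_i\le a+b/\sqrt{\theta_i}+c/\theta_i$ for all $i<k$, then
\begin{equation}\label{eq:count}
k\le a\log_2\frac1{\theta_k}+\frac{5b}{2\sqrt{\theta_k}}+c\Big(\frac1{\theta_k}-1\Big).
\end{equation}
\end{lem}
\begin{proof}
Put $T_i=1/\theta_i$, so that $T_0=1$ and $T_{i+1}=(1+\alpha_i)T_i$. For $0\le\alpha\le1$ we have $\alpha\le\log_2(1+\alpha)$ and $\alpha\le(1+\sqrt2)(\sqrt{1+\alpha}-1)$. Hence
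\[
1\le a\alpha_i+b\alpha_i\sqrt{T_i}+c\alpha_iT_i
\le a\log_2\frac{T_{i+1}}{T_i}+\frac{5b}2\big(\sqrt{T_{i+1}}-\sqrt{T_i}\big)+c\,(T_{i+1}-T_i).
\]
Sum over $0\le i<k$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{as} hold, and if $L_g>0$ assume \eqref{eq:init}. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:gap}
\mathcal L(x_k,\hy)-\mathcal L(\hx,y_k)+\frac{\mu_f}2\nm{x_k-\hx}^2+\frac{\mu_g}2\nm{y_k-\hy}^2\le2\theta_k\mathcal H_0 .
\end{equation}
If \eqref{eq:init} holds and $\gamma_0\beta_0\le L_f\beta_0+L_g\gamma_0+\nm A^2$, then the following bounds hold simultaneously for $k\ge1$:
\begin{subequations}\label{eq:rates}
\begin{align}
\theta_k&\le\max\Big\{\frac{25(L_f\beta_0+4L_g\gamma_0)}{\gamma_0\beta_0k^2},\ \frac{2\nm A}{\sqrt{\gamma_0\beta_0}\,k}\Big\},\label{eq:ra}\\
\theta_k&\le\max\Big\{2^{-\frac k2\sqrt{\mu_f/L_f}},\ \frac{25(4L_g\mu_f+\nm A^2)}{\mu_f\beta_0k^2}\Big\}&&\text{if }\mu_f>0,\label{eq:rb}\\
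\theta_k&\le\max\Big\{2^{-\frac k4\sqrt{\mu_g/L_g}},\ \frac{25(L_f\mu_g+\nm A^2)}{\mu_g\gamma_0k^2}\Big\}&&\text{if }\mu_g>0,\label{eq:rc}\\
\theta_k&\le\bigg(1+\sqrt{\frac{\mu_f\mu_g}{L_f\mu_g+4L_g\mu_f+\nm A^2}}\bigg)^{-k}&&\text{if }\mu_f\mu_g>0,\label{eq:rd}\\
\theta_k&\le\frac{\nm A}{\nm A+\sqrt{\gamma_0\beta_0}\,k}&&\text{if }L_f=L_g=0.\label{eq:re}
\end{align}
\end{subequations}
In \eqref{eq:rb} and \eqref{eq:rc}, the power of $2$ is read as $0$ when its Lipschitz constant vanishes.
\end{thm}
\begin{proof}
Since $P_k\le\gamma_k$ and $Q_k\le\beta_k$, \eqref{eq:young} gives $\alpha_kB(v_k,w_k)\le\gamma_kD_\phi(\hx,v_k)+\beta_kD_\psi(\hy,w_k)$. With Theorem \ref{thm:contract}, this yields $F(x_k)+G(y_k)\le\mathcal H_k\le\theta_k\mathcal H_0$, and \eqref{eq:gap} follows from \eqref{eq:growth}.

Under the further hypotheses $\tau_0\le4$. So $\alpha_i\le1$ by Lemma \ref{lem:par}, and
\begin{equation}\label{eq:rule}
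\frac1{\alpha_i^2}\le\frac{L_f}{\gamma_i}+\frac{4L_g}{\beta_i}+\frac{\nm A^2}{\gamma_i\beta_i}.
\end{equation}
Insert the lower bounds \eqref{eq:lower} and use $\sqrt{p+q}\le\sqrt p+\sqrt q$. Lemma \ref{lem:count} then applies with the following coefficients:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
\text{lower bounds for }(\gamma_i,\beta_i)&a^2&b^2&c^2\\\hline
(\gamma_0\theta_i,\ \beta_0\theta_i)&0&L_f/\gamma_0+4L_g/\beta_0&\nm A^2/(\gamma_0\beta_0)\\
(\mu_f,\ \beta_0\theta_i)&L_f/\mu_f&4L_g/\beta_0+\nm A^2/(\mu_f\beta_0)&0\\
(\gamma_0\theta_i,\ \mu_g)&4L_g/\mu_g&L_f/\gamma_0+\nm A^2/(\mu_g\gamma_0)&0
\end{array}
\]
In each row the right side of \eqref{eq:count} has at most two nonzero terms, so one of them is at least $k/2$. Thus
\[
\theta_k\le\max\big\{2^{-k/(2a)},\ 25b^2/k^2,\ 2c/k\big\},
\]
where the first entry is $0$ if $a=0$. The three rows give \eqref{eq:ra}--\eqref{eq:rc}. If $L_f=L_g=0$, the first row gives $k\le c(1/\theta_k-1)$, which is \eqref{eq:re}. Finally, inserting $(\mu_f,\mu_g)$ in \eqref{eq:rule} bounds $\alpha_i$ below by a constant, and the definition of $\theta_k$ gives \eqref{eq:rd}.
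\end{proof}

\begin{rem}
The bounds of \cite[Theorem 6.2]{Luo} are \eqref{eq:rd} and weaker forms of \eqref{eq:ra}--\eqref{eq:rc}. They have sums in place of maxima, $64$ in place of $25$, $4\nm A$ in place of $2\nm A$, and $e^{1/2}$ in place of the base $2$. For type PS, \eqref{eq:rb}--\eqref{eq:re} are the four bounds of \cite[Theorem 5.2]{Luo}, again with $25$ instead of $64$. As in that theorem, \eqref{eq:gap} then holds for all $\gamma_0,\beta_0>0$.
\end{rem}

Under the hypotheses of \eqref{eq:rates}, the iteration complexity can also be read off from \eqref{eq:count}. Let $0<\epsilon<1$. In each of the three terms of \eqref{eq:rule}, choose the lower bounds from \eqref{eq:lower} independently, and apply Lemma \ref{lem:count}. As long as $\theta_k>\epsilon$, we find
\begin{align*}
\frac k5\le{}&\nm A\min\Big\{\frac1{\sqrt{\gamma_0\beta_0}\,\epsilon},\ \frac1{\sqrt{\mu_f\beta_0\epsilon}},\ \frac1{\sqrt{\mu_g\gamma_0\epsilon}},\ \frac{|\ln\epsilon|}{\sqrt{\mu_f\mu_g}}\Big\}\\
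&+\sqrt{L_f}\min\Big\{\frac1{\sqrt{\gamma_0\epsilon}},\ \frac{|\ln\epsilon|}{\sqrt{\mu_f}}\Big\}
+\sqrt{L_g}\min\Big\{\frac1{\sqrt{\beta_0\epsilon}},\ \frac{|\ln\epsilon|}{\sqrt{\mu_g}}\Big\},
\end{align*}
where entries with a zero denominator are omitted. For every $k$ beyond this bound, the left side of \eqref{eq:gap} is at most $2\epsilon\mathcal H_0$. This is the mixed-type complexity of \cite[Section 1.2]{Luo}, with an explicit constant.

\section{Conclusion}\label{sec:end}
The rates of both methods follow from one estimate for a single accelerated step, applied to each variable, and from a summation of the step size rule. The two methods differ only in the verification of \eqref{eq:sandwich}. The convexity regimes differ only in the choice of lower bounds in \eqref{eq:lower}.

\appendix
\section{An Example Concerning the Initial Parameters}\label{app}
This example is not used in the proof. It shows that \eqref{eq:gap} can fail for ABPD-PGS if \eqref{eq:init} is omitted. Take $\mathcal X=\mathcal Y=\R$, $\phi=\psi=\frac12|\cdot|^2$, $A=0$, $f=0$ and $g(y)=g_1(y)=y^2/2$, with $\mu_f=L_f=0$, $\mu_g=L_g=1$ and $(\hx,\hy)=(0,0)$. Start from
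\[
x_0=v_0=y_0=0,\qquad w_0=1,\qquad\gamma_0=1,\qquad\beta_0=\delta^4,
\]
so that $\mathcal H_0=\delta^4/2$. Here $\tau_0=(1+\delta^2)^2$ and $\alpha_k=\sqrt{\beta_k/\tau_0}$. As $\delta\downarrow0$, we have $\alpha_0\sim\delta^2$, $\beta_1\sim\delta^2$ and $s:=\alpha_0\eta_0=(1+\alpha_0)\alpha_1\sim\delta$. The first dual step linearizes at $\bar y=s/(1+s)$ and returns
\[
w_1=\frac{\beta_0-(s-\alpha_0)\bar y}{\beta_0+\alpha_0}\longrightarrow-1,\qquad y_1=\frac{sw_1}{1+s}\sim-\delta .
\]
At $k=1$ the left side of \eqref{eq:gap} is $y_1^2\sim\delta^2$, while the right side is at most $\delta^4$.

\end{document}
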